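# Beyond the Slowest Device: Minimax Rates for Secure On-device Learning with Unequal Local Computation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study on-device learning with non-IID data, random worker selection, unequal computation budgets, and poisoned workers. We give a new algorithm and a lower bound that together determine the minimax error up to logarithmic factors. The gain from local steps is governed by the fast devices, even when attackers posing as fast devices outnumber them. Slow devices cost one vanishing term, and attackers cost one additive error floor.

## 1 Introduction

In on-device learning, a server trains a shared model on data that stays on edge devices. Xie, Koyejo and Gupta [1] studied this task under four constraints:

- **Unequal computation.** Some devices can take many gradient steps per epoch, and others only one.
- **Scarce communication.** There are $T$ epochs, and each reaches $k$ randomly selected workers.
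- **Non-IID data.** Devices have different distributions, and their samples may be dependent.
- **Anonymous attackers.** Some workers send arbitrary messages, and the server cannot track identities.

Their algorithm, SLSGD, combines local SGD with a trimmed mean. Their main theorem assumes $q<k/2$ poisoned workers. It bounds the error by a term that decays at a rate set by the smallest number $H_{\min}$ of local steps, plus a residual $O(V_1)+O(\beta V_2)$. Here $V_1$ bounds squared gradients, $V_2$ bounds squared distances from the iterates to the optimum, and $\beta\ge1$. The residual is of the order of the initial error, even when $q=0$. Moreover, one slow device removes the guaranteed benefit of local steps.

Ignoring the slow devices does not solve the problem. It changes the objective, and it can give the attackers a majority, since they can all claim to be fast. We propose Verified Local SGD (VLSGD), which has two main features:

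- **Fast workers propose, all workers verify.** Fast workers solve proximal subproblems. One gradient each from a few random workers suffices to check a proposed solution.
- **Two smoothing scales.** The server runs an accelerated method on a surrogate in which the fast and slow parts of the loss are smoothed separately.

Our contributions are as follows.

- We prove an error bound that replaces $H_{\min}$ by any budget $H$ available to a fraction $1-\pi\ge 1/(2k)$ of the normal workers. For convex losses, the only term that survives as $T\to\infty$ is proportional to the square root of the poisoned fraction.
- We tolerate any fixed poisoned fraction below $1/2$, without the condition $q<k/2$.
- We match every term, up to logarithmic factors, by a lower bound for all randomized algorithms. The results cover convex, strongly convex and weakly convex losses, with independent or dependent devices.

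## 2 Related Work

The closest robust result is the analysis of FedRo by Allouah et al. [2], which sharpens [3] and covers both sampling and local steps. Our result differs in three ways:

1. FedRo uses equal local budgets. We allow most devices to have a budget of one step.
2. Local steps reduce the noise in FedRo's bound, but not its optimization term. In our bound they divide the corresponding term by $H^2$.
3. FedRo needs a normal majority in every epoch. We do not.

The guarantee of [2] concerns stationarity of non-convex losses, under a weaker heterogeneity condition than ours. Like [1], we bound function values.

The methods of [4,5] survive epochs with a poisoned majority, but take no local steps. Accelerated robust methods under full participation appear in [6,7]. They use about $\sqrt{L/\mu}$ epochs, unless the server has a trusted proxy loss [7].

Without attackers and with equal budgets, Woodworth et al. [8] determined the minimax rate for identically distributed data. Non-IID data were studied in [9,10]. For convex losses with full participation and unlimited local work, Hou et al. [10] left a gap between $\min\{LD^2/T^2,\sqrt{L\zeta D^3}/T\}$ and $\min\{LD^2/T^2,\zeta D/T^{5/2}\}$. Unequal budgets without attackers are treated in [11,12]. We know of no earlier matching bounds on the cost of slow devices in this model.

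We use several known tools:

- local proximal problems [13] and smoothing by averaged Moreau envelopes [14–16];
- stochastic and inexact acceleration [17–19], and recursive regularization [20,21];
- the majority-ball estimator [22,23] and centered clipping [24];
- selection by estimated gradient norm [25], used here in the spirit of semi-verified learning [26].

The lower bounds adapt constructions from [8,15,16,22,27–30].

## 3 Problem Formulation

There are $n$ normal workers and $q$ poisoned workers. The goal is to minimize
$$F(x)=\frac1n\sum_{i\in[n]}F^i(x),\qquad x\in\mathbb R^d,$$
where $F^i$ is the expected loss of normal worker $i$.

In each epoch, a uniformly random ordered list of $k$ distinct workers is selected. The server sends each of them a request. A selected normal worker $i$ makes at most $H^i\ge1$ adaptive calls to a stochastic gradient oracle $g^i(x;z)$ and replies. No other computation or communication takes place on the devices. If a budget varies over time, $H^i$ is its guaranteed value.

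| Notation | Meaning |
|---|---|
| $\delta$ | Upper bound on $q/(n+q)$ |
| $H$ | Worker $i$ is *fast* if $H^i\ge H$, and *slow* otherwise |
| $\pi$ | Upper bound on the fraction of normal workers that are slow |
| $\zeta,\ \bar\sigma$ | Heterogeneity, and gradient noise per epoch |
| $\eta$ | $\zeta\sqrt{\pi/(1-\pi)}$ |
| $D$ | Bound on the initial distance to an optimum |
| $k'$ | $k$ for independent devices, $1$ for dependent devices |

### 3.1 Non-IID Local Datasets

Each oracle call on device $i$ uses a fresh independent sample from a distribution $\mathcal D^i$. The samples of an epoch are independent of the selection and of earlier epochs. Across devices they are either independent ($k'=k$) or arbitrarily coupled ($k'=1$).

### 3.2 Data Poisoning

We assume $\delta\le\delta_0$ for a fixed $\delta_0<1/2$. The server knows the numerical parameters of the problem. It does not know which workers are normal or which are fast.

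## 4 Methodology

For a convex function $f$, write
$$f_\lambda(w)=\min_y\Big\{f(y)+\frac{\|y-w\|^2}{2\lambda}\Big\},$$
and let $\operatorname{prox}_{\lambda f}(w)$ be the minimizer. Workers keep no state between epochs. They serve three requests.

**Grad$(y)$.** Return the average of $H^i$ stochastic gradients at $y$.

**Local$(w,\lambda,h)$.** This estimates $\nabla F^i_\lambda(w)$. Set $\beta_j=\big(2\sqrt{\lambda L}+\tfrac12(j-h/2)_+\big)^{-1}$, $g_1=g^i(w;z_1)$ and $y_1=w-\lambda g_1$. For $j=2,\dots,h$, compute
$$\begin{aligned}
a_j&=(1-\beta_j)y_{j-1}+\beta_j(w-\lambda g_{j-1}),\\
g_j&=(1-\beta_j)g_{j-1}+\beta_j\,g^i(a_j;z_j),\\
y_j&=(1-\beta_j)y_{j-1}+\beta_j(w-\lambda g_j).
\end{aligned}$$
Return $g_h$.

**Propose$(w,\lambda')$.** This approximates $\operatorname{prox}_{\lambda'F^i}(w)$. Set $J=\lfloor\log_2(\lambda'L)\rfloor$, $\lambda_j=2^{-j}\lambda'$ and $w_0=w$. For $j=0,\dots,J$, compute
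$$\tilde g_j=\mathrm{Local}(w_j,\lambda_j,\lfloor H^i/\Lambda\rfloor),\qquad w_{j+1}=w_j-\lambda_j\tilde g_j/2.$$
Return $w_J-\lambda_J\tilde g_J$.

To set the parameters, let $C_0$ be a sufficiently large constant depending on $\delta_0$, and put
$$\Lambda=\Big\lceil C_0\log\frac{2HT}{1-\pi}\Big\rceil,\qquad m=\Lambda^2,\qquad N=\Big\lfloor\frac T{10m}\Big\rfloor,\qquad \pi_0=\frac{1-2\delta_0}4 .$$
Let $\theta=\pi$ if $\pi\le\pi_0$, and $\theta=1$ otherwise. With $1/0=\infty$, let
$$\lambda=\min\Big\{\frac{H^2}{8\Lambda^4L},\ \frac D{\zeta N},\ \frac D{\bar\sigma(\Lambda N)^{3/2}},\ \max\Big\{\frac1{\theta L},\frac D{\eta N^{3/2}}\Big\}\Big\}.\tag{1}$$
If $\lambda\le1/L$, reset $(\theta,\lambda)=(1,1/L)$. We call this Option I, and the other case Option II. Finally, set
$$\omega=\frac D{\lambda N^2},\qquad s=\zeta+\bar\sigma+\omega,\qquad \tau=\frac s{\sqrt\delta},$$
$$v^2=\delta s^2+\frac{\zeta^2}{mk}+\frac{\bar\sigma^2}{mk'}+N\omega^2,\qquad \gamma=\frac D{8vN^{3/2}}.$$

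**Algorithm 1 (VLSGD).** Let $X$ be the ball of radius $D$ around $x_0$, and let $u_0=x_0$. For $t=1,\dots,N$:

1. Set $\alpha_t=2/(t+1)$ and $w_t=(1-\alpha_t)x_{t-1}+\alpha_tu_{t-1}$.
2. Set $y_t=\mathrm{Select}(w_t,\theta\lambda)$ if $\theta\lambda L>1$, and $y_t=w_t$ otherwise.
3. Compute, omitting the bracket if $\theta=1$,
$$\hat g_t=\mathrm{Mean}(\mathrm{Grad}(y_t))+(1-\theta)\big[\mathrm{Mean}_{\rm f}(\mathrm{Local}(w_t,\lambda,H^i))-\mathrm{Mean}_{\rm f}(\mathrm{Grad}(y_t))\big].$$
4. Set $u_t=\operatorname{Proj}_X(u_{t-1}-\gamma t\hat g_t)$ and $x_t=(1-\alpha_t)x_{t-1}+\alpha_tu_t$.

Option I returns $\hat x=x_N$. Option II returns $\hat x=\mathrm{Select}(x_N,2\lambda)$, replaced by $x_0$ if it is farther than $TD$ from $x_0$.

### 4.1 Threat Model and Defense Technique

**Definition 1 (Threat model).** The poisoned set is fixed. Its members may collude, stay silent, or send arbitrary replies. They know the losses and everything that has happened up to and including the current epoch, but not future randomness.

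**Definition 2 (Center).** The center of a list of vectors is an entry that minimizes the radius of a ball around it containing more than half of the list. Missing entries count as zero.

Two majorities intersect. Hence, if more than half of the list lies within distance $R$ of some point, the center lies within $3R$ of that point.

**Definition 3 (Mean).** Issue the request for $\Lambda$ epochs, and let $c$ be the center of the replies of the first worker in each epoch. Issue it for $m$ further epochs. Return $c$ plus the average of $\operatorname{clip}_\tau(g-c)$ over the replies $g$ received in those epochs, or $c$ if there are none. Here $\operatorname{clip}_\tau$ is projection onto the ball of radius $\tau$ around $0$. In $\mathrm{Mean}_{\rm f}$, slow workers stay silent.

**Definition 4 (Select$(w,\lambda')$).** Let $k_0=\min\{k,\lceil1/(1-\pi)\rceil\}$. Repeat the following $\Lambda$ times.

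1. In one epoch, request $\mathrm{Propose}(w,\lambda')$ from the first $k_0$ workers. Slow workers stay silent, and a missing proposal counts as $w$.
2. In each of the next $\Lambda$ epochs, request $\mathrm{Grad}$ at the $j$th proposal from the $j$th worker, for every $j\le k_0$. Let $c(y)$ be the center of the $\Lambda$ replies for proposal $y$.

Return a proposal minimizing $\|c(y)+(y-w)/\lambda'\|$.

Each call to Mean or Select takes at most $2m$ epochs. Algorithm 1 therefore uses at most $8mN+2m\le T$ epochs.

## 5 Convergence Analysis

The theorems and the corollary are proved in the appendix. Below, $C$ denotes constants depending only on $\delta_0$.

### 5.1 Assumptions

**Assumption 1 (Optimum).** $F$ has a minimizer $x_*$ with $\|x_0-x_*\|\le D$.

**Assumption 2 (Curvature).** For some $\mu\in[-L,L]$ and all $i,x,y$,
$$\tfrac\mu2\|y-x\|^2\le F^i(y)-F^i(x)-\langle\nabla F^i(x),y-x\rangle\le\tfrac L2\|y-x\|^2.$$

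**Assumption 3 (Heterogeneity and noise).** The numbers $\zeta_i=\sup_x\|\nabla F^i(x)-\nabla F(x)\|$ satisfy $\frac1n\sum_i\zeta_i^2\le\zeta^2$. Each oracle is unbiased with variance at most $\sigma^2$, and $\frac1n\sum_i\sigma^2/H^i\le\bar\sigma^2$.

**Assumption 4 (Fast workers).** $(1-\pi)k\ge1/2$.

After enlarging $L$ to $|\mu|$ if necessary, the assumptions of [1] imply ours with $\zeta^2=4V_1$, $\bar\sigma^2=V_1/H_{\min}$ and $D^2=V_2$. The choice $H=H_{\min}$, $\pi=0$ always satisfies Assumption 4.

Write $\mu_-=\max\{-\mu,0\}$. If $\mu<0$, we run Algorithm 1 on $F^i+\frac{\mu_-}2\|\cdot-x_0\|^2$, with $2L$ in place of $L$. Define
$$\mathcal E_{\rm stat}=\frac{\zeta D}{\sqrt{kT}}+\frac{\bar\sigma D}{\sqrt{k'T}},$$
$$\mathcal E_{\rm opt}=\frac{LD^2}{H^2T^2}+\min\Big\{\frac{LD^2}{T^2},\ \frac{\zeta D}T+\frac{\bar\sigma D}{\sqrt T}\Big\}+\min\Big\{\frac{\pi LD^2}{T^2},\ \sqrt{\frac\pi{1-\pi}}\,\frac{\zeta D}{\sqrt T}\Big\}.$$

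### 5.2 Convergence without Data Poisoning

The residual of SLSGD cannot be removed by a better analysis.

**Proposition 1.** Let $0<\mu\le L$. Consider SLSGD with $n=k=3$, $q=0$, trimming level $1$, exact gradients, learning rate $\gamma_0\le1/L$ and $H\ge1/(\gamma_0\mu)$ local steps. There is an instance with $\zeta>0$ on which its error converges to at least $L\zeta^2/(11\mu^2)$.

*Proof.* In $\mathbb R^3$, let $a_i=e_i-\mathbf 1/3$ and
$$F^i(x)=\tfrac{L-\mu}6\langle\mathbf 1,x\rangle^2+\tfrac\mu2\|x-a_i\|^2.$$
Then $x_*=0$ and $\zeta^2=2\mu^2/3$. Put $A=(1-\gamma_0L)^H$ and $B=1-(1-\gamma_0\mu)^H\ge1-1/e$.

Starting from a multiple $x$ of $\mathbf 1$, worker $i$ returns $Ax+Ba_i$, so the trimmed mean is $Ax-B\mathbf 1/3$. For any fixed moving-average weight in $(0,1]$, the iterates from $x_0=0$ converge to $-B\mathbf 1/(3(1-A))$. The error there is at least $LB^2/6\ge L\zeta^2/(11\mu^2)$. ∎

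**Theorem 1.** Let Assumptions 1–4 hold, with $\delta=0$ and $T\ge10\Lambda^2$. Then Algorithm 1 satisfies
$$\mathbb E[F(\hat x)-F(x_*)]\le C\big(\mathcal E_{\rm stat}+\Lambda^8\mathcal E_{\rm opt}\big)+\tfrac12\mu_-D^2 .$$

### 5.3 Convergence with Data Poisoning

Poisoning adds a single term.

**Theorem 2.** Let Assumptions 1–4 hold, with $\delta\le\delta_0<1/2$ and $T\ge10\Lambda^2$. Against every attack in Definition 1, Algorithm 1 satisfies
$$\mathbb E[F(\hat x)-F(x_*)]\le C\Big(\sqrt\delta\,(\zeta+\bar\sigma)D+\mathcal E_{\rm stat}+\Lambda^8\mathcal E_{\rm opt}\Big)+\tfrac12\mu_-D^2 .$$

**Remark 1.** Under the assumptions of [1], the limiting error is $O(\sqrt{\delta V_1V_2})+\mu_-V_2/2$, in place of $O(V_1)+O(\beta V_2)$. For convex losses it tends to zero with $\delta$.

### 5.4 Optimality

**Theorem 3.** Fix $\delta,\pi,H,k,k',T,L,D,\zeta,\bar\sigma$ as above, and $\mu\in[-L,0]$. Let the number of workers and the dimension be sufficiently large. For every randomized algorithm, there are an instance satisfying Assumptions 1–3 with these parameters and an attack such that
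$$\mathbb E[F(\hat x)-F(x_*)]\ge c\,\min\Big\{LD^2,\ \sqrt\delta\,(\zeta+\bar\sigma)D+\mathcal E_{\rm stat}+\frac{\mathcal E_{\rm opt}}{\log^2(2k)}+\mu_-D^2\Big\},$$
where $c>0$ is universal. This holds even if workers have identities and memory.

Returning $x_0$ gives error at most $LD^2/2$. Theorems 2 and 3 thus determine the minimax error, with a logarithmic gap only in the coefficient of $\mathcal E_{\rm opt}$.

**Corollary 1.** Let $\mu>0$, $\kappa=L/\mu$, $\varepsilon\le\mu D^2$, and
$$T_*(\varepsilon)=1+\frac{\zeta^2}{\mu k\varepsilon}+\frac{\bar\sigma^2}{\mu k'\varepsilon}+\frac{\sqrt\kappa}H+\min\Big\{\sqrt\kappa,\ \frac\zeta{\sqrt{\mu\varepsilon}}+\frac{\bar\sigma^2}{\mu\varepsilon}\Big\}+\min\Big\{\sqrt{\pi\kappa},\ \frac{\eta^2}{\mu\varepsilon}\Big\}.$$
Under Assumptions 1–4, if $\varepsilon\ge C\delta(\zeta^2+\bar\sigma^2)/\mu$, restarted VLSGD reaches expected error $\varepsilon$ in $\tilde O(T_*(\varepsilon))$ epochs.

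Conversely, if $\kappa$ exceeds a universal constant, any algorithm guaranteeing expected error $\varepsilon$ needs $\varepsilon=\Omega(\delta(\zeta^2+\bar\sigma^2)/\mu)$ and $T=\Omega(T_*(\varepsilon)/\log^4(2k))$.

### 5.5 Discussion

- *A few slow devices.* Discarding them can bias the gradient permanently by $\eta$. Their cost in Theorem 2 is at most $\tilde O(\eta D/\sqrt T)$.
- *A few fast devices.* Suppose that 40% of all workers are poisoned, 1% of the normal workers are fast, $k\ge50$, and gradients are exact. Attackers then outnumber the fast normal workers by more than 60 to 1. For convex losses, the error still reaches $O(\zeta D)$ in $\tilde O(1+\sqrt{LD/\zeta}/H)$ epochs, even if $H_{\min}=1$.
- *Scope.* Optimality is in the worst case over populations, dimensions and budget profiles with the given parameters. We do not claim it for each fixed profile. In small populations with known identities, momentum can remove $\bar\sigma$ from the floor [5,24].

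## 6 Conclusion

We determined, up to logarithms, the minimax error of on-device learning with sampled workers, unequal budgets and poisoning. Verification lets a small group of fast devices accelerate training although none of them is trusted. It remains open to remove the logarithms, to adapt to unknown parameters, and to move the supremum in Assumption 3 outside the average.

# Appendix: Proofs

## A.1 Preliminaries

In A.1–A.5 the losses are convex; the case $\mu<0$ is treated at the end of A.5. The constants $C$ and $c_1>0$ depend only on $\delta_0$, and $C_0$ is chosen after them.

Call $g$ an *$\epsilon$-subgradient* of $f$ at $w$ if $f(x)\ge f(w)+\langle g,x-w\rangle-\epsilon$ for all $x$. If $f$ is $\ell$-smooth, taking $x=w+(g-\nabla f(w))/\ell$ gives
$$\|g-\nabla f(w)\|^2\le2\ell\epsilon.\tag{2}$$

We use the following standard facts about a smooth convex $f$. The map $\operatorname{prox}_{\lambda f}$ is $1$-Lipschitz. The envelope $f_\lambda\le f$ is convex and $1/\lambda$-smooth. With $p=\operatorname{prox}_{\lambda f}(w)$,
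$$\nabla f_\lambda(w)=(w-p)/\lambda=\nabla f(p),\qquad \|\nabla f_\lambda(w)\|\le\|\nabla f(w)\|.$$

The *residual* of a point $y$ for $(f,\lambda,w)$ is $e=\nabla f(y)+(y-w)/\lambda$. Strong convexity of the proximal objective gives
$$\|y-p\|\le\lambda\|e\|,\qquad f(y)+\frac{\|y-w\|^2}{2\lambda}\le f_\lambda(w)+\frac\lambda2\|e\|^2.\tag{3}$$
Also $y=\operatorname{prox}_{\lambda f}(w+\lambda e)$, so $\nabla f(y)=\nabla f_\lambda(w+\lambda e)$. By convexity and smoothness of $f_\lambda$,
$$\nabla f(y)\text{ is a }\tfrac\lambda2\|e\|^2\text{-subgradient of }f_\lambda\text{ at }w.\tag{4}$$

Let $\operatorname{avg}_{\rm f}$ denote the average over fast normal workers, and let $F^{\rm f}=\operatorname{avg}_{\rm f}F^i$. Then
$$\operatorname{avg}_{\rm f}\zeta_i^2\le\frac{\zeta^2}{1-\pi},\qquad \operatorname{avg}_{\rm f}\frac{\sigma^2}{H^i}\le\bar\sigma^2,\qquad \|\nabla F-\nabla F^{\rm f}\|\le\eta.\tag{5}$$
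The second bound holds because fast workers have the largest budgets. For the third, let $\pi'\in(0,\pi]$ be the true slow fraction and let $e=\nabla F-\nabla F^{\rm f}$. The mean of $\nabla F^i-\nabla F$ is $-e$ over the fast workers and $(1-\pi')e/\pi'$ over the slow ones. Jensen's inequality gives $\zeta^2\ge\|e\|^2(1-\pi')/\pi'$.

Put
$$\vartheta=(2HT)^{-3},\qquad r=\frac\zeta{\sqrt{1-\pi}}+\Lambda^{3/2}\bar\sigma+\omega.$$
In Option II, (1) gives
$$LD\le H^2T^2\omega,\qquad \zeta\le N\omega,\qquad \Lambda^{3/2}\bar\sigma\le\sqrt N\omega,\tag{6}$$
and also $\eta\le\sqrt N\omega$ whenever $\theta\lambda L>1$. Moreover, $\theta\zeta/\sqrt{1-\pi}\le C\eta$. Considering separately $\theta=\pi\le1/4$ and $\theta=1$, we obtain
$$\eta+r\le CN\omega,\qquad\text{and}\qquad \eta+\theta r\le C\sqrt N\omega\ \text{ if }\theta\lambda L>1.\tag{7}$$

## A.2 Local Computation

**Lemma 1.** Let $f=F^i$, and consider any $\lambda,h$ with $1\le\lambda L\le H^2$ and $h\ge\Lambda\sqrt{\lambda L}$. Put
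$$E=33\sigma^2/h+\vartheta^2\|\nabla f_\lambda(w)\|^2.$$
The output $g$ of $\mathrm{Local}(w,\lambda,h)$ satisfies $\mathbb E\|g-\nabla f_\lambda(w)\|^2\le E$. Its mean $\mathbb Eg$ is a $\lambda E/2$-subgradient of $f_\lambda$ at $w$.

*Proof.* Let $a_1=w$, let $\xi_j=g^i(a_j;z_j)-\nabla f(a_j)$, and define affine functions
$$\ell_j(y)=f(a_j)+\langle g^i(a_j;z_j),y-a_j\rangle,\qquad A_1=\ell_1,\qquad A_j=(1-\beta_j)A_{j-1}+\beta_j\ell_j.$$
Then $A_j$ has slope $g_j$, and $\mathbb EA_j(y)\le f(y)$ for every fixed $y$.

Let $Q(y)=\|y-w\|^2/(2\lambda)$ and $\psi_j=A_j+Q$. The minimizer of $\psi_j$ is $b_j=w-\lambda g_j$. We bound the gap
$$\Gamma_j=(f+Q)(y_j)-\psi_j(b_j).$$

Write $\beta=\beta_j$ and $\Delta=b_j-b_{j-1}$, so that $y_j-a_j=\beta\Delta$. Smoothness and convexity give
$$(f+Q)(y_j)\le(1-\beta)(f+Q)(y_{j-1})+\beta(\ell_j+Q)(b_j)-\beta\langle\xi_j,b_j-a_j\rangle+\tfrac{L\beta^2}2\|\Delta\|^2.$$
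Since $\psi_{j-1}$ is quadratic,
$$\psi_j(b_j)=(1-\beta)\Big(\psi_{j-1}(b_{j-1})+\frac{\|\Delta\|^2}{2\lambda}\Big)+\beta(\ell_j+Q)(b_j).$$
Subtract, and use $\beta\le1/2$, $\lambda L\beta^2\le1/4$ and $\mathbb E\langle\xi_j,b_{j-1}-a_j\rangle=0$:
$$\mathbb E\Gamma_j\le(1-\beta)\mathbb E\Gamma_{j-1}+\mathbb E\Big[\beta\|\xi_j\|\|\Delta\|-\frac{\|\Delta\|^2}{8\lambda}\Big]\le(1-\beta)\mathbb E\Gamma_{j-1}+2\lambda\beta^2\sigma^2.$$

For the first step, $\|\nabla f(w)\|\le(1+\lambda L)\|\nabla f_\lambda(w)\|$, so
$$\mathbb E\Gamma_1\le\tfrac{L\lambda^2}2\mathbb E\|g_1\|^2+\lambda\sigma^2\le B:=6\lambda(\lambda L)^3\big(\|\nabla f_\lambda(w)\|^2+\sigma^2\big).$$
The inequality $\beta_{j-1}^{-1}\ge\beta_j^{-1}-1/2$ implies $4(1-\beta_j)\beta_{j-1}+2\beta_j^2\le4\beta_j$. By induction, with $u=h/\sqrt{\lambda L}$,
$$\mathbb E\Gamma_h\le B\prod_{j=2}^h(1-\beta_j)+4\lambda\sigma^2\beta_h\le Be^{-u/8}+\frac{16\lambda\sigma^2}h.$$
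Since $u\ge\Lambda$ and $h\le uH$, a large $C_0$ ensures $12H^6e^{-u/8}\le\min\{\vartheta^2,1/h\}$. Thus $\mathbb E\Gamma_h\le\lambda E/2$, and so
$$\mathbb E\psi_h(b_h)\ge f_\lambda(w)-\lambda E/2.$$

For $p=\operatorname{prox}_{\lambda f}(w)$,
$$f_\lambda(w)\ge\mathbb E\psi_h(p)=\mathbb E\psi_h(b_h)+\tfrac\lambda2\mathbb E\|g-\nabla f_\lambda(w)\|^2,$$
which proves the first claim. For all $x,y$,
$$A_h(y)+\frac{\|y-x\|^2}{2\lambda}\ge\psi_h(b_h)+\langle g,x-w\rangle.$$
Taking expectations and minimizing over $y$ proves the second. ∎

**Lemma 2.** In Option II, let $w\in X$ and $1/L\le\lambda'\le2\lambda$. Let $y$ be the output of $\mathrm{Propose}(w,\lambda')$ on a uniformly random fast normal worker. Its residual for $(F,\lambda',w)$ has second moment at most $Cr^2$.

*Proof.* Fix the worker and let $f=F^i$. We have $J+1\le\Lambda$, so the budget is respected. Also $h=\lfloor H^i/\Lambda\rfloor\ge H^i/(2\Lambda)\ge\Lambda\sqrt{2\lambda L}$, so Lemma 1 applies at every level.

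Let $p_j=\operatorname{prox}_{\lambda_jf}(w_j)$ and $e_j=\tilde g_j-\nabla f(p_j)$. Then
$$w_{j+1}=p_j+\lambda_{j+1}\nabla f(p_j)-\lambda_{j+1}e_j.$$
Without the last term, the next proximal point would be $p_j$. The Lipschitz bounds in A.1 therefore give, for $j<J$,
$$\|p_{j+1}-p_j\|\le\lambda'\|e_j\|,\qquad \|\nabla f(p_{j+1})-\nabla f(p_j)\|\le\|e_j\|.$$
Finally, $y=p_J-\lambda_Je_J$ and $\lambda_JL<2$. The residual of $p_0$ for $(f,\lambda',w)$ is zero, so that of $y$ has norm at most $3\sum_j\|e_j\|$.

Let $S=\sum_j(\mathbb E\|e_j\|^2)^{1/2}$. Lemma 1 and Minkowski's inequality give
$$S\le\Lambda\big(6\sigma/\sqrt h+\vartheta(\|\nabla f(p_0)\|+S)\big).$$
Here $\Lambda\vartheta\le1/2$ and $\|\nabla f(p_0)\|\le\|\nabla f(w)\|\le2LD+\zeta_i$. By (6) and $\Lambda\le T$,
$$S\le C\big(\Lambda^{3/2}\sigma/\sqrt{H^i}+\omega+\zeta_i\big).$$
Replacing $f$ by $F$ changes the residual by at most $\zeta_i$. Averaging with (5) completes the proof. ∎

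## A.3 The Defense

Call a worker *eligible* if it is normal and, in a call to $\mathrm{Mean}_{\rm f}$, also fast. That routine is used only when $\pi\le\pi_0$. Eligible workers therefore always form a fraction at least $1/2+\pi_0$ of the population.

**Lemma 3.** Let $g^i$ be the reply of eligible worker $i$, and let $\bar g$ be the average of $\mathbb Eg^i$ over eligible workers. Suppose that
$$\operatorname{avg}\mathbb E\|g^i-\bar g\|^2\le Cs^2,\qquad \operatorname{avg}\mathbb E\|g^i-\mathbb Eg^i\|^2\le C(\bar\sigma^2+\omega^2).$$
There is a failure event of probability at most $2e^{-c_1\Lambda}$ such that the output $a$ of Mean, replaced by $\bar g$ on failure, satisfies
$$\|\mathbb Ea-\bar g\|\le C\sqrt\delta\,s,\qquad \mathbb E\|a-\bar g\|^2\le Cv^2.$$

*Proof.* By Markov's inequality, each of the $\Lambda$ replies used for the center is eligible and within $Cs$ of $\bar g$ with probability at least $1/2+\pi_0/2$. These events are independent. By Hoeffding's inequality, $\|c-\bar g\|\le Cs$ except with probability $e^{-c_1\Lambda}$.

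Among the $K=mk$ later selections, let $I$ be the eligible positions and $B$ the poisoned ones. Hoeffding's inequality also holds for sampling without replacement, so $|I|\ge K/2$ except with probability $e^{-c_1\Lambda}$. Failure means that one of these two properties does not hold.

On success, let $a'=c+|I|^{-1}\sum_{j\in I}\operatorname{clip}_\tau(g_j-c)$. Then $\|a-a'\|\le4\tau|B|/K$. We have $\mathbb E|B|\le\delta K$ and $\mathbb E|B|^2\le\delta^2K^2+\delta K$. This difference thus contributes at most $4\sqrt\delta s$ to the bias and $Cs^2(\delta+1/K)$ to the second moment. It is zero when $\delta=0$.

Now condition on $c$ and $I$. The workers in $I$ are uniform over the eligible set, without replacement within an epoch and independently across epochs. The error of $a'$ has three parts.

- The clipping bias is at most $\operatorname{avg}\mathbb E\|g^i-c\|^2/\tau\le C\sqrt\delta s$.
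- The variance due to the choice of workers is at most $Cs^2/|I|$.
- Clipping is $1$-Lipschitz, so the variance due to the samples is at most $C(k/k')(\bar\sigma^2+\omega^2)/|I|$. For dependent devices, this uses Cauchy–Schwarz within each epoch.

The squared bias and both variances are at most $Cv^2$. ∎

**Lemma 4.** Under the conditions of Lemma 2, the output of $\mathrm{Select}(w,\lambda')$ has residual norm at most $Cr$ for $(F,\lambda',w)$, except with probability $(\Lambda k_0+1)e^{-c_1\Lambda}$.

*Proof.* Fast normal workers form a fraction at least $(1-\pi)/2$ of the population, and $(1-\pi)k_0\ge1/2$. A group of $k_0$ proposers thus contains one with probability at least $1-e^{-1/4}>1/5$. The first such worker is uniform over the fast normal workers.

By Lemma 2 and Markov's inequality, each repetition yields a proposal of residual norm at most $Cr$ with probability at least $1/10$. Some repetition does so except with probability $e^{-c_1\Lambda}$.

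Every proposal, poisoned or not, is fixed before its verifiers are selected. The first paragraph of the proof of Lemma 3 gives $\|c(y)-\nabla F(y)\|\le Cs\le Cr$, except with probability $e^{-c_1\Lambda}$ per proposal. When all these events hold, the proposal with the smallest estimated residual has true residual norm at most $Cr$. ∎

## A.4 The Surrogate

Let $G=F-(1-\theta)F^{\rm f}$. Since $\theta\ge\pi$, this is a nonnegative combination of the $F^i$ with total weight $\theta$. It is therefore convex and $\theta L$-smooth. We also have
$$G=\theta F+(1-\theta)(F-F^{\rm f}).\tag{8}$$
Define
$$\Psi=(1-\theta)\operatorname{avg}_{\rm f}F^i_\lambda+\tilde G,\qquad \tilde G=\begin{cases}G_\lambda&\text{if }\theta\lambda L>1,\\ G&\text{otherwise.}\end{cases}$$
Then $\Psi$ is convex and $2/\lambda$-smooth, and $\Psi\le F$. In Option I, $\Psi=F$.

**Lemma 5.** In Option II, $F_{2\lambda}\le\Psi+\lambda\zeta^2+2\lambda\eta^2$. If $\theta<1$, then also $\operatorname{avg}_{\rm f}\|\nabla F^i_\lambda(x)-\nabla F^{\rm f}_\lambda(x)\|^2\le2\zeta^2$ for all $x$.

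*Proof.* If $\theta=1$, then $\Psi=F_\lambda\ge F_{2\lambda}$. Suppose that $\theta<1$, and let $a=\operatorname{prox}_{\lambda F^{\rm f}}(x)$ and $b=\operatorname{prox}_{\lambda G}(x)$.

The residual of $a$ for $(F^i,\lambda,x)$ is $\nabla F^i(a)-\nabla F^{\rm f}(a)$. Its mean square over the fast workers is at most $2\zeta^2$. By (3), this proves the second claim and gives $\operatorname{avg}_{\rm f}F^i_\lambda(x)\ge F^{\rm f}_\lambda(x)-\lambda\zeta^2$.

Let $e=F-F^{\rm f}$. Using $\tilde G\ge G_\lambda$ and (8),
$$\Psi(x)+\lambda\zeta^2\ge(1-\theta)F(a)+\theta F(b)+(1-\theta)(e(b)-e(a))+\frac{(1-\theta)\|a-x\|^2+\|b-x\|^2}{2\lambda}.$$
By (5), $e$ is $\eta$-Lipschitz, so
$$e(b)-e(a)\ge-2\lambda\eta^2-\frac{\|a-x\|^2+\|b-x\|^2}{4\lambda}.$$
Hence
$$\Psi(x)+\lambda\zeta^2+2\lambda\eta^2\ge(1-\theta)\Big(F(a)+\frac{\|a-x\|^2}{4\lambda}\Big)+\theta\Big(F(b)+\frac{\|b-x\|^2}{4\lambda}\Big)\ge F_{2\lambda}(x).\qquad∎$$

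## A.5 Proof of Theorems 1 and 2

Theorem 1 is the case $\delta=0$ of Theorem 2. We first analyze an *ideal run*, in which a failed Mean returns its target $\bar g$ and a failed Select returns the exact proximal point.

**The gradient estimate.** Condition on the past, including $w_t$ and $y_t$. Both Grad requests satisfy the hypotheses of Lemma 3, by Assumption 3 and (5). For the Local request, the bounds $E_i$ from Lemma 1 satisfy, by (5) and (6),
$$\operatorname{avg}_{\rm f}E_i\le33\bar\sigma^2+\vartheta^2\operatorname{avg}_{\rm f}(2LD+\zeta_i)^2\le C(\bar\sigma^2+\omega^2)\le CN\omega^2.$$
Together with Lemma 5, this verifies the hypotheses for that request as well. The combined target of $\hat g_t$ is
$$\bar g_t=\nabla G(y_t)+(1-\theta)\operatorname{avg}_{\rm f}\mathbb E\,\mathrm{Local}(w_t,\lambda,H^i).$$

If $\theta\lambda L\le1$, the first term equals $\nabla\tilde G(w_t)$. Otherwise, (8), Lemma 4 and (7) give
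$$\Big\|\nabla G(y_t)+\frac{y_t-w_t}\lambda\Big\|\le\theta\Big\|\nabla F(y_t)+\frac{y_t-w_t}{\theta\lambda}\Big\|+\eta\le C\sqrt N\omega.$$
By (4) and Lemma 1, $\bar g_t$ is an $\epsilon$-subgradient of $\Psi$ at $w_t$ with $\epsilon=C\lambda N\omega^2$. Note that $N\epsilon=C\omega D$. Lemma 3 and (2) now yield the conditional bounds
$$\|\mathbb E\hat g_t-\bar g_t\|\le b:=C\sqrt\delta s,\qquad \mathbb E\|\hat g_t-\nabla\Psi(w_t)\|^2\le Cv^2.\tag{9}$$

**The server iteration.** Let $A_t=t(t+1)/2$, $\Delta=u_t-u_{t-1}$ and $z=(1-\alpha_t)x_{t-1}+\alpha_tx_*$. Then $x_t-w_t=\alpha_t\Delta$ and $\|z-w_t\|\le2\alpha_tD$. Smoothness gives
$$\Psi(x_t)\le\Psi(w_t)+\langle\hat g_t,z-w_t\rangle+\alpha_t\langle\hat g_t,u_t-x_*\rangle+\alpha_t\langle\nabla\Psi(w_t)-\hat g_t,\Delta\rangle+\frac{\alpha_t^2}\lambda\|\Delta\|^2.$$
The conditional expectation of the first two terms is at most
$$(1-\alpha_t)\Psi(x_{t-1})+\alpha_t\Psi(x_*)+\epsilon+2\alpha_tbD.$$
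The projection step gives
$$2\gamma t\langle\hat g_t,u_t-x_*\rangle\le\|u_{t-1}-x_*\|^2-\|u_t-x_*\|^2-\|\Delta\|^2.$$

We have $A_t\alpha_t=t$ and $A_t(1-\alpha_t)=A_{t-1}$. Since $v\ge\sqrt N\omega$, we also have $\gamma\le\lambda/8$, and so $A_t\alpha_t^2/\lambda\le1/(4\gamma)$. Multiply by $A_t$, and apply Young's inequality and (9). With $d_t=\mathbb E\Psi(x_t)-\Psi(x_*)$,
$$A_td_t\le A_{t-1}d_{t-1}+\frac{\mathbb E\|u_{t-1}-x_*\|^2-\mathbb E\|u_t-x_*\|^2}{2\gamma}+C\gamma t^2v^2+A_t\epsilon+2tbD.$$
Sum over $t$, and use $\Psi(x_*)\le F(x_*)$ and $mN\ge T/20$:
$$\mathbb E\Psi(x_N)-F(x_*)\le\frac{D^2}{\gamma N^2}+C\gamma Nv^2+N\epsilon+2bD\le C\big(\sqrt\delta(\zeta+\bar\sigma)D+\mathcal E_{\rm stat}+\omega D\big).\tag{10}$$

**The output.** In Option I, $F(\hat x)=\Psi(x_N)$. In Option II, let $y=\mathrm{Select}(x_N,2\lambda)$. By (3), Lemmas 4 and 5, (6) and (7),
$$F(y)\le F_{2\lambda}(x_N)+C\lambda r^2\le\Psi(x_N)+C\lambda N^2\omega^2=\Psi(x_N)+C\omega D.$$
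The exact proximal point is within $2D$ of $x_*$, and $y$ is within $C\lambda r\le CD$ of it. For large $C_0$ we get $\|y-x_0\|\le TD$, so $\hat x=y$.

In both options, (1) gives
$$\omega D\le\frac{8\Lambda^4LD^2}{H^2N^2}+\min\Big\{\frac{LD^2}{N^2},\frac{\zeta D}N+\frac{\Lambda^{3/2}\bar\sigma D}{\sqrt N}\Big\}+\min\Big\{\frac{\pi LD^2}{\pi_0N^2},\frac{\eta D}{\sqrt N}\Big\}\le C\Lambda^8\mathcal E_{\rm opt}.$$
With (10), this proves the bound for the ideal run.

**Failures.** The real and ideal runs differ with probability at most $CT^2e^{-c_1\Lambda}/(1-\pi)\le(2HT)^{-4}$. The real error never exceeds $L(T+1)^2D^2/2$, and the ideal error is nonnegative. Failures thus add at most $LD^2/(H^2T^2)$.

**The case $\mu<0$.** The regularized losses are convex and $2L$-smooth, with the same $\zeta$ and $\sigma$. Their average $\tilde F$ is coercive. A minimizer $\tilde x$ satisfies $\tilde F(\tilde x)\le\tilde F(x_*)$ and $F(\tilde x)\ge F(x_*)$, so $\|\tilde x-x_0\|\le D$. Finally,
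$$F(\hat x)-F(x_*)\le\tilde F(\hat x)-\tilde F(\tilde x)+\mu_-D^2/2.\qquad∎$$

## A.6 Proof of Theorem 3

Take $x_0=0$. The bound has a fixed number of terms, and $\min\{A,B+B'\}\le\min\{A,B\}+\min\{A,B'\}$. It therefore suffices to give one instance per term. Unless stated otherwise, $q=0$, all budgets equal $H$, and gradients are exact.

### Statistical terms

Consider two one-dimensional instances, indexed by $\pm$, with oracle $ax/D-z$ and $a\le LD$. Extra coordinates can be ignored. The sample $z$ equals $\pm a/p$ with overall frequency $p$ among the normal workers, and equals $0$ otherwise. Thus
$$F_\pm(x)=\frac{ax^2}{2D}\mp ax.$$
The two errors sum to at least $aD$ at every $x$. If the two runs can be coupled to agree with probability at least $1/2$, one instance has expected error at least $aD/4$.

If $z$ is constant on each device, we may take $a=\min\{LD,\zeta\sqrt p\}$. If all devices have the same distribution, we may take $a=\min\{LD,\bar\sigma\sqrt{Hp}\}$. We use four couplings.

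1. **The term $\sqrt\delta\zeta D$**, as in [27]. Let $q$ be the largest allowed number of poisoned workers, and let $p=q/n$. One group of $q$ workers uses $z=a/p$, another uses $z=-a/p$, and the rest use $0$. The instances differ only in which group is poisoned.

2. **The term $\zeta D/\sqrt{kT}$.** Let $p=\lfloor n/(2kT)\rfloor/n$ be the fraction of workers with nonzero $z$. With probability at least $1/2$, none of them is selected.

3. **The term $\bar\sigma D/\sqrt{k'T}$.** Let each sample be nonzero with probability $p=1/(2k'HT)$. In the dependent case, all devices share their samples. With probability at least $1/2$, every observed sample is zero.

4. **The term $\sqrt\delta\bar\sigma D$**, using the mixture argument of [28]. Let each sample be nonzero with probability $p=\delta/H$, and let $\chi=1-(1-p)^H\le\delta$. Let $Q_\pm$ be the law of $H$ samples conditioned on not all being zero.

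   Poison a uniformly random set of the largest allowed size. A poisoned worker follows the protocol on fake samples, drawn from $Q_\mp$ with probability $(1-\delta)\chi/\delta$ and all zero otherwise.

   As the population grows, the $kT$ selected workers are distinct with probability tending to one. Their poisoning indicators converge in total variation to independent Bernoulli$(\delta)$ variables. In this limit, and in both instances, each worker's samples come from each of $Q_+$ and $Q_-$ with probability $(1-\delta)\chi$. The total variation distance between the runs thus tends to zero.

### Optimization terms

For an integer $M$, let $v_1,\dots,v_M$ be uniformly random orthonormal vectors, and set
$$a=\frac D{2\sqrt M},\qquad b=\frac a{16M},\qquad t_j(x)=\langle v_j,x\rangle.$$
We will construct nonnegative, convex, $B$-Lipschitz, $L/2$-smooth functions $h^i$ that vanish at $x^\circ=a\sum_jv_j$.

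To handle unbounded queries, we use the map of [29]:
$$\rho(x)=\frac x{\sqrt{1+\|x\|^2/R^2}},\qquad F^i(x)=h^i(\rho(x))+\frac{3B}R\|x\|^2.$$
Differentiation shows that the first and second derivatives of $\rho$ have norms at most $1$ and $6/R$. Hence $F^i$ is convex and $(L/2+12B/R)$-smooth, and its heterogeneity is at most that of the $h^i$.

For $R\ge D$, the point $\rho^{-1}(x^\circ)$ has norm at most $D$. Comparing with this point shows that $\|x_*\|\le D$ and $F(x_*)\le3BD^2/R$. We take $R$ so large that $F^i$ is $L$-smooth and $F(x_*)$ is at most half of the lower bound on $F(\hat x)$ obtained below.

Suppose a point $x$ depends only on $v_1,\dots,v_l$ and on independent randomness. Then $\mathbb E\,t_j(\rho(x))^2\le R^2/(d-l)$ for $j>l$. So, for any $kHT+1$ such points, each with its own $l$, and for $d$ large, the following holds for all of them with probability at least $1/2$:
$$|t_j(\rho(x))|\le b/2\quad\text{for all }j>l.\tag{11}$$

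**An alternating chain**, after [15,16]. Let $M=T+1$, $t_0\equiv a$ and $\ell=\min\{L/2,\zeta M/D\}$. Define $\psi$ by $\psi(0)=0$ and $\psi'(u)=\frac\ell2\min\{(u-b)_+,2b\}$. For $e\in\{0,1\}$, let
$$h_e=\sum_{j\in[M],\ j\equiv e\ (\mathrm{mod}\ 2)}\psi(t_{j-1}-t_j).$$
Split the workers as evenly as possible between $h_0$ and $h_1$. The terms of one parity involve orthogonal directions. Hence $h_e$ is $\ell$-smooth with Lipschitz constant at most $\sqrt{2M}\,\ell b\le\zeta/2$, and Assumption 3 holds.

Consider the run in which all terms $j>t$ are deleted during epoch $t$. For a given worker, let $l\in\{t-1,t\}$ have that worker's parity. Its queries and answers in epoch $t$ depend only on $v_1,\dots,v_l$. Its deleted terms have $j\ge l+2$, and their gradients vanish under (11). On that event the modified run is the true run.

The output of the modified run depends only on $v_1,\dots,v_T$, so (11) gives $t_M(\rho(\hat x))\le b/2$. By Jensen's inequality,
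$$F(\hat x)\ge\frac M3\,\psi\Big(\frac{a-b/2}M\Big)\ge\frac M3\psi(3b)=\frac{M\ell b^2}3=\Omega\Big(\min\Big\{\frac{LD^2}{T^2},\frac{\zeta D}T\Big\}\Big).$$

**A smoothed maximum**, after [22,30]. For $B\le Lb/2$, let
$$\phi_l(x)=B\max\Big\{0,\ \max_{j\le l}\big(a-t_j(x)-6b(j-1)\big)\Big\}.$$
Let $h^{(l)}$ be the Moreau envelope of $\phi_l$ with parameter $2/L$, and let $h=h^{(M)}$.

If $|t_j(x)|\le b$ for all $j\ge l$, then $\phi_M=\phi_l$ on the ball of radius $2b$ around $x$. The proximal point of $\phi_l$ lies within $2B/L\le b$ of $x$, so it is also that of $\phi_M$. Thus $\nabla h(x)=\nabla h^{(l)}(x)$. Moreover, $t_M(x)\le b$ implies $h(x)\ge\phi_M(x)-Bb/2\ge Ba/2$.

Suppose the oracle calls that involve $h$ can be arranged in at most $M-1$ layers, where each query depends only on answers from earlier layers. Answer layer $l$ using $h^{(l)}$. Its queries then depend only on $v_1,\dots,v_{l-1}$. Under (11), this run is the true run and $h(\rho(\hat x))\ge Ba/2$. For $B=\min\{B_0,Lb/2\}$, this gives
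$$h(\rho(\hat x))=\Omega\Big(\min\Big\{\frac{B_0D}{\sqrt M},\frac{LD^2}{M^2}\Big\}\Big).\tag{12}$$
We apply (12) three times.

1. **Total depth.** Give $h$ to every worker, with $M=HT+1$ and $B_0=\infty$. This yields $LD^2/(H^2T^2)$.

2. **Slow workers.** Give $h$ to a fraction $\pi'=\lfloor\pi n\rfloor/n$ of the workers, all with budget $1$. Give $h^i=0$ to the rest. The mean squared heterogeneity is at most $\pi'(1-\pi')B^2$, so we may take $B_0=\zeta/\sqrt{\pi'(1-\pi')}$. Each epoch is one layer, so $M=T+1$ suffices. Since $F\ge\pi'\,h\circ\rho$ and $\pi'\to\pi$, this yields $\min\{\pi LD^2/T^2,\eta D/\sqrt T\}$.

3. **Noise.** This term is due to [8], and we include a short proof. Give $h$ to every worker. The oracle multiplies $\nabla(h\circ\rho)$ by $H$ with probability $1/H$, and by $0$ otherwise. Its variance is at most $HB^2$, so we may take $B_0=\bar\sigma$.

   Condition on the selections and multipliers. The number of layers in an epoch is the maximum of $k$ Binomial$(H,1/H)$ variables. Its mean is at most $2+\log k$, by the exponential moment bound. With $M=\lceil4T(2+\log k)\rceil+1$, there are at most $M-1$ layers with probability at least $3/4$. This yields $\min\{LD^2/T^2,\bar\sigma D/\sqrt T\}/\log^2(2k)$.

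### The non-convex term

For a uniformly random unit vector $u$, give every worker
$$F(x)=-\frac{\mu_-D^2}{32}\Big(1-\frac{4\|x-Du\|^2}{D^2}\Big)_+^2 .$$
Its gradient is Lipschitz, and almost everywhere its Hessian eigenvalues lie in $[-\mu_-,\mu_-/2]$. A fixed $x\ne0$ lies in its support only if $\langle x/\|x\|,u\rangle\ge\sqrt3/2$, which has probability at most $4/(3d)$.

Compare with the run in which every answer is zero. For large $d$, with probability at least $1/2$, all its queries and its output miss the support. It is then the true run, and the error is $\mu_-D^2/32$.

In each randomized construction, averaging yields a fixed instance with the claimed expected error. ∎

## A.7 Proof of Corollary 1

Evaluate the bounds at radius $\sqrt{\varepsilon/\mu}$, and let $A\ge1$. Comparing term by term gives, for a universal $C'$,
$$T\ge C'A^2T_*(\varepsilon)\ \Rightarrow\ \mathcal E_{\rm stat}+\mathcal E_{\rm opt}\le\varepsilon/A,\qquad \mathcal E_{\rm stat}+\mathcal E_{\rm opt}\le A\varepsilon\ \Rightarrow\ T\ge\frac{T_*(\varepsilon)}{C'A^2}.\tag{13}$$

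**Upper bound.** Let $D_j=2^{-j}D$, and let $J$ be the first index with $\mu D_J^2\le\varepsilon$. Then $\mu D_j^2\ge\varepsilon/4$ for all $j\le J$.

Suppose the current point is within $D_j$ of $x_*$. By Theorem 2, (13) and the condition on $\varepsilon$, a run of $T_0=\tilde O(T_*(\varepsilon))$ epochs has expected error at most $\mu D_j^2/288$. By strong convexity and Markov's inequality, its output is within $D_j/6$ of $x_*$ with probability at least $3/4$, conditionally on the past.

For $j<J$, make $\Lambda'$ such runs and move to the center of their outputs. By Azuma's inequality, this point is within $D_{j+1}$ of $x_*$ except with probability $e^{-\Lambda'/8}$. At stage $J$, make one run and return its output.

The result always lies within $2T_0D$ of $x_0$. Its expected error is therefore at most
$$\varepsilon/288+Je^{-\Lambda'/8}L(2T_0+1)^2D^2/2.$$
This is at most $\varepsilon$ for a suitable $\Lambda'=O(\log(T_0LD^2/\varepsilon))$.

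**Lower bound.** Take a convex instance with smoothness $L/2$ and radius $D'=\sqrt{\varepsilon/\mu}\le D$. Add $\frac\mu2\|x-x_0\|^2$ to every loss. For $\kappa\ge2$, this is an admissible $\mu$-strongly convex instance. As at the end of A.5, error $\varepsilon$ on it implies error at most $3\varepsilon/2$ on the convex instance.

Now apply Theorem 3. Since $LD'^2=\kappa\varepsilon$, for large $\kappa$ the second argument of its minimum must be $O(\varepsilon)$. The floor term gives $\varepsilon=\Omega(\delta(\zeta^2+\bar\sigma^2)/\mu)$. Applying (13) with $A=O(\log^2(2k))$ gives the bound on $T$. ∎
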